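# The exact price of kernel matrix puncturing: optimal PCA from a random subset of the inner products

Claude

*Autonomous unpublished manuscript*

**Abstract.** The article determines how well a principal component can be estimated, by any method, from a punctured kernel matrix $K=\frac1p(X^{\mathsf T}X)\odot B$. Here $X\in\mathbb R^{p\times n}$ is a Gaussian matrix carrying a spike of strength $\ell$, and $B$ is a Bernoulli mask of rate $\varepsilon$. As $n,p\to\infty$ with $p/n\to c$, the best squared alignment is
$$\frac{\ell}{1+\ell}\Big(1-\frac c{\ell^2}-\frac{c^2t_\star}{(1+\ell)^2}\Big)_+,$$
where $t_\star(c,\varepsilon)$ solves a scalar equation. A polynomial-time estimator approaches this value. The dominant eigenvector of $K$ turns out to be strictly suboptimal at every puncturing rate. For $c<1$, optimal processing loses nothing to the full kernel exactly when $\varepsilon\ge 2c-c^2$.

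## 1. Introduction

A kernel method on $n$ data points needs about $n^2/2$ inner products, often more than can be stored or transmitted. The simplest remedy is to keep a random fraction $\varepsilon$ of them. Zarrouk et al. (2020) and Couillet, Chatelain and Le Bihan (2021) computed the phase transition and the alignment of the dominant eigenvector of the resulting *punctured* matrix. They found that, for $n\gg p$, performance barely moves over a wide range of $\varepsilon$. Liao et al. (2021) obtained similar trade-offs for thresholded and quantized kernels.

Each of these works evaluates one estimator. They leave open how much of the loss is due to the discarded entries, and how much to the way the remaining entries are used.

Existing lower bounds do not settle this. Sharp limits for spiked matrices rely on independent noise entries (Miolane, 2017; Perry et al., 2018) or on rotationally invariant noise (Barbier et al., 2023; Chen et al., 2026, both using the replica method). The noise in $K$ is a masked Wishart matrix, which has neither property.

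A second line of work estimates a whole matrix of rank proportional to $n$. Bun et al. (2016) treat additive noise, and Maillard et al. (2024) and Xu et al. (2025) treat Gaussian-like linear measurements. Yun and Dudeja (2026) analyze three alternating entrywise and spectral denoising steps, for channels that include erasures. These results control the normalized Frobenius error, to which a single spike contributes nothing in the limit.

The present article finds the optimal performance. Its findings are the following.

1. For PCA, puncturing is equivalent to adding Wigner noise of an explicit variance $t_\star$ to the full kernel. No estimator does better than this equivalence allows, even with unlimited computation and exact real entries (Theorem 1).
2. A polynomial-time estimator approaches this limit, with the same performance in two-class clustering (Theorem 2).
3. The dominant eigenvector of $K$ corresponds to a strictly larger noise variance, so its phase transition is not the fundamental one.
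4. For $c<1$, the optimal performance has an exactly flat plateau, which begins at $\varepsilon=2c-c^2$.

The main new argument is the proof of Theorem 1. Rotating the informative feature into a noise feature leaves the kernel unchanged. This gives an identity satisfied by every estimator, through which a Frobenius-norm statement about the noise becomes a sharp bound for a single spike.

**Supplementary material.** All proofs are given after the references.

## 2. The punctured kernel model

### 2.1 Abstract model

**Assumption 1 (Data model).** $X=Z+\mu y^{\mathsf T}\in\mathbb R^{p\times n}$, where $Z$ has independent $\mathcal N(0,1)$ entries and $\mu$ is deterministic. The $y_i$ are i.i.d. from a fixed symmetric sub-Gaussian law of variance one.

**Assumption 2 (Puncturing matrix).** $B$ is symmetric, $B_{ii}=1$, and the $B_{ij}$, $i<j$, are independent Bernoulli variables of mean $\varepsilon\in(0,1)$. Moreover, $Z$, $y$ and $B$ are independent.

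**Assumption 3 (Large $p,n$ asymptotics).** $p/n\to c\in(0,\infty)$ and $\|\mu\|^2\to\ell\in(0,\infty)$.

We write $W=\frac1pX^{\mathsf T}X$ and $K=W\odot B$. The target is $v=y/\|y\|$. An *estimator* is a unit vector $\hat v$ depending measurably on $(K,B)$, on the model parameters and on independent randomness. This is the real rank-one model of Couillet et al. (2021) with $\varepsilon_S=1$ and $\varepsilon_B=\varepsilon$.

### 2.2 PCA and spectral clustering

**Spectral clustering.** If $y_i=\pm1$, the columns of $X$ follow the mixture $\frac12\mathcal N(\mu,I_p)+\frac12\mathcal N(-\mu,I_p)$, and $v$ encodes the classes.

**Principal component analysis.** Let $y$ be Gaussian and draw $\mu\sim\mathcal N(0,\frac\ell pI_p)$, a case covered by conditioning on $\mu$. Given $y$, the rows of $X$ are independent $\mathcal N(0,I_n+\frac\ell pyy^{\mathsf T})$ vectors. Then $W$ is their sample covariance, and $v$ is a uniformly distributed principal component.

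## 3. Main results

### 3.1 The equivalent noise level

Let $\nu_0$ be the Marčenko–Pastur law of mean $1$ and variance $1/c$. For $t>0$, let $\nu_t$ be its free convolution with the semicircle law of variance $t$, and let $\varrho_t$ be the density of $\nu_t$. Define
$$\Phi(t)=\frac{4\pi^2}3\int\varrho_t^3,\qquad \varepsilon_c=1-(1-c)_+^2,\qquad t_1=\frac{1-\varepsilon}{c\,\varepsilon}.$$

**Proposition 1 (Equivalent noise).** *The function $t\mapsto1-t\Phi(t)$ is a decreasing homeomorphism from $(0,\infty)$ onto $(0,\varepsilon_c)$. Define $t_\star$ by*
$$1-t_\star\Phi(t_\star)=\varepsilon\quad\text{if }\varepsilon<\varepsilon_c,\qquad t_\star=0\quad\text{if }\varepsilon\ge\varepsilon_c.\tag{1}$$
*Then $t_\star<t_1$.*

Equation (1) also governs the noiseless measurement problem of Maillard et al. (2024).

### 3.2 Phase transition and optimal alignment

Set
$$\alpha(t)=1-\frac c{\ell^2}-\frac{c^2t}{(1+\ell)^2},\qquad \zeta(t)=\frac\ell{1+\ell}\,\alpha(t)_+ .$$

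**Theorem 1 (Fundamental limit).** *Under Assumptions 1–3 with Gaussian $y$, every sequence of estimators satisfies*
$$\limsup_n\ \mathbb E\,\langle v,\hat v\rangle^2\le\zeta(t_\star).$$

**Theorem 2 (The limit is attained).** *Under Assumptions 1–3, for every $\delta>0$ there is an estimator such that*
$$\mathbb P\big(\langle v,\hat v\rangle^2\ge\zeta(t_\star)-\delta\big)\to1 .$$
*It uses a number of $n\times n$ matrix products and spectral decompositions that does not depend on $n$.*

For PCA, a nontrivial alignment is therefore achievable if and only if
$$\frac c{\ell^2}+\frac{c^2t_\star}{(1+\ell)^2}<1 .$$

**Remark 1 (The dominant eigenvector is suboptimal).** For $\varepsilon_S=1$, the alignment in Theorem 2 of Couillet et al. (2021) simplifies to $\zeta(t_1)$. Since $t_\star<t_1$, it is strictly below the optimum whenever the optimum is positive. For every $(c,\varepsilon)$, there is an interval of values of $\ell$ on which that eigenvector is asymptotically orthogonal to $v$ while Theorem 2 succeeds.

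**Remark 2 (When puncturing is free).** PCA on the full kernel achieves $\zeta(0)$. For $\ell^2>c$, puncturing is thus lossless if and only if $\varepsilon\ge\varepsilon_c$. This condition does not involve $\ell$, and it never holds when $c\ge1$.

### 3.3 Small $c,\varepsilon$ limit

Suppose that each data point is compared with about $\gamma p$ others.

**Proposition 2.** *Let $\varepsilon=\gamma c$ with $\gamma$ fixed and $c\to0$. Then $c^2t_1\to1/\gamma$, whereas*
$$c^2t_\star\to\begin{cases}1/\gamma,&\gamma\le1,\\ 2-\gamma,&1\le\gamma\le2,\\ 0,&\gamma\ge2.\end{cases}$$

Below $p$ comparisons per point, the dominant eigenvector of $K$ is optimal to first order. Between $p$ and $2p$, the dependence among the entries of $K$ becomes useful. Beyond $2p$, further comparisons bring nothing.

## 4. Practical consequences: the storage/performance trade-off

### 4.1 The estimator

For a mask $B'$ of rate $\varepsilon'$, let $\mathcal U_{B'}(M)$ equal $W$ on the diagonal and $M+\frac1{\varepsilon'}B'\odot(W-M)$ elsewhere. It involves only the entries of $W$ selected by $B'$.

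1. **Splitting.** Write $B$ as the union of independent masks $B_0,B_1,\dots,B_m$, sampled conditionally on their union. The rate of $B_0$ is close to $\varepsilon$.
2. **Completion.** Set $\tilde R_1=\mathcal U_{B_0}(0)$ and $\tilde R_{k+1}=\mathcal U_{B_0}\big(\tilde R_k-q_k(\tilde R_k)\big)$.
3. **Extraction.** With $\Pi=\phi(\tilde R_k)$, return the top left singular vector of
$$\Pi\Big(\sum_{j=0}^m a_j\,\mathcal U_{B_1}(0)\cdots\mathcal U_{B_j}(0)\Big)\Pi .$$

The polynomials $q_k$, the cutoff $\phi$ and the coefficients $a_j$ are specified in Sections C and F. Step 2 follows the divergence-free design of Ma and Ping (2017), applied to matrix recovery by Xue et al. (2019). Step 3 guards against spurious outliers of $\tilde R_k$, which the analysis does not exclude.

### 4.2 Storage and computation costs

Take $n/p=100$, as in Figure 1 of Couillet et al. (2021), so that $\varepsilon_c=0.0199$. With $2\%$ of the entries, the formulas give:

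| Method | Threshold on $\ell$ | Squared alignment at $\ell=0.2$ |
|---|---|---|
| Dominant eigenvector of $K$ | 0.128 | 0.068 |
| Optimal use of $K$ | 0.100 | 0.125 |
| PCA on the full kernel | 0.100 | 0.125 |

The estimator costs $O(n^3)$ operations. Its gain therefore concerns the number of entries stored, measured or transmitted, not running time.

## 5. Concluding remarks

The price of puncturing for PCA is a single number, $t_\star$, and there is no gap between what is possible and what is possible in polynomial time.

Two questions remain open. First, Theorem 1 assumes a uniformly distributed direction. We have not proved that knowing $y_i=\pm1$ cannot lower the threshold. Second, puncturing the data matrix as well ($\varepsilon_S<1$) destroys the rotation invariance in feature space on which the lower bound rests.

---

# Supplementary material

## A. Setting and rationale

Rotate the features so that $\mu$ lies along the first axis. This does not change $W$. The first row of $X$ becomes $x=\sqrt\ell\,y+z_0$, with $z_0$ standard Gaussian. The other rows form a standard Gaussian matrix $Z_0$, independent of $(x,y)$. Thus
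$$W=W_0+\theta uu^{\mathsf T},\qquad W_0=\tfrac1pZ_0^{\mathsf T}Z_0,\qquad u=\frac x{\sqrt{n(1+\ell)}},\qquad\theta=\frac{1+\ell}c .$$
We suppress the $o(1)$ corrections to $\ell$ and $\theta$, which affect no step. Put $\beta=\ell/(1+\ell)$ and $\kappa=(1-\varepsilon)/\varepsilon$.

Section C shows that the iteration behaves like $W$ plus Wigner noise, down to the scale of the spike. Section D shows that, in the absence of the spike, it essentially computes the posterior mean of $W_0$. Section E combines these two facts with the rotation identity.

**Notation.** Symmetric matrices carry the Frobenius inner product. An orthonormal basis consists of the $n$ *loops* $e_ie_i^{\mathsf T}$ and the $N=\binom n2$ *edges* $\mathbf e=(e_ie_j^{\mathsf T}+e_je_i^{\mathsf T})/\sqrt2$. We write $M_e=\langle\mathbf e,M\rangle$.

For a random variable, $V=O(a_n)$ means that all moments of $|V|/a_n$ are bounded, and $V=o(a_n)$ that they all tend to zero. For $\sigma\ge0$ we set $A=W_0+\sigma Y$, where $Y$ is an independent GOE matrix with off-diagonal variance $1/n$.

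## B. The measures $\nu_t$

Let $G_t(z)=\int(z-\lambda)^{-1}\nu_t(d\lambda)$ and $\Sigma(t)=\iint\log|\lambda-\lambda'|\,d\nu_t\,d\nu_t$. Additivity of R-transforms gives
$$z=\mathcal Z_t(G_t(z)),\qquad \mathcal Z_t(g)=\frac1g+tg+\frac c{c-g}.\tag2$$
We use three known facts, for $t>0$.

**(F1)** (Biane, 1997.) $G_t$ extends to the closed upper half-plane, with $|G_t|\le t^{-1/2}$. It is jointly continuous in $(t,z)$, and equicontinuous over initial measures. With $\omega=z-tG_t(z)$, one has $G_t(z)=G_0(\omega)$. At real points where $\varrho_t>0$, these functions are analytic, $\Im\omega>0$, and $t\int|\omega-\lambda|^{-2}d\nu_0=1$.

**(F2)** (Voiculescu, 1993, 1994, 1998.) Let $\psi_t=2\Re G_t$ on $\mathbb R$. For smooth $q$,
$$\int q\psi_t\,d\nu_t=\iint\frac{q(\lambda)-q(\lambda')}{\lambda-\lambda'}d\nu_td\nu_t,\qquad \Phi(t)=\int\psi_t^2d\nu_t=\int|G_t|^2d\nu_t=2\Sigma'(t).$$
The function $1/\Phi(t)-t$ is nondecreasing, by the free Stam inequality. It is strictly less than $1/c$, by the free Cramér–Rao inequality, since $\nu_t$ is not semicircular. As $t\to0$, $2\Sigma(t)/\log t\to\sum_\lambda\nu_0(\{\lambda\})^2=(1-c)_+^2$.

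**(F3)** (Guionnet and Zeitouni, 2002; Maillard et al., 2024, Theorem 4.3.) For a $d$-dimensional vector with differential entropy $h$, put $\mathsf h=(2h-d\log2\pi e)/N$. For $\sigma>0$,
$$\mathsf h\big(\sqrt{n/2}\,A\big)\to2\Sigma(\sigma^2)+\tfrac12 .$$

Let $\eta_t(\lambda)=\lambda-t\psi_t(\lambda)$ and $\eta_0(\lambda)=\lambda$. By (F2) and (2),
$$\int\frac{\eta_t(\lambda)}{z-\lambda}\,\nu_t(d\lambda)=zG_t-1-tG_t^2=\frac{cG_t}{c-G_t}.\tag3$$

**Proof of Proposition 1.** Let $\lambda_t(r)$ be the $r$-quantile of $\nu_t$. Then
$$t\Phi(t)=\frac{4\pi^2}3\int_0^1t\,\varrho_t(\lambda_t(r))^2\,dr .$$
The integrand is continuous in $t$, because a quantile can jump only between zeros of the density. Where it is positive, the equation $\partial_tG_t=-G_tG_t'$ gives $\partial_t\lambda_t=\Re G_t$, and
$$\frac d{dt}\log\big(t\varrho_t(\lambda_t)^2\big)=\frac{1-2t\Re G_t'}t=\frac1t\Big(2\Re\frac1{1+tG_0'(\omega)}-1\Big).$$
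This is positive, since $|tG_0'(\omega)|<t\int|\omega-\lambda|^{-2}d\nu_0=1$. Hence $t\Phi(t)$ is continuous and strictly increasing.

By (F2), its limit at $0$ is $(1-c)_+^2$, and $0\le1-t\Phi(t)<1/(1+ct)$. The last bound vanishes at infinity and equals $\varepsilon$ at $t_1$. ∎

**Proof of Proposition 2.** Where $\varrho_t>0$, imaginary parts in (2) and (3) give $1-t|G_t|^2=c|G_t|^2/|c-G_t|^2$ and $\eta_t=c^2/|c-G_t|^2$. With $w=G_t/c$, it follows that
$$\frac{1-t\Phi(t)}c=\int|w|^2\eta_t\,d\nu_t .$$
Take $t=\tau/c^2$ and rescale the real line by $c$. By (F1), $w$ converges locally uniformly, up to the real axis, to the Cauchy transform of the semicircle law of variance $\tau$.

The rescaled probability measure $\eta_t\nu_t$ has Cauchy transform $w/(1-w)$. Its limit puts mass $(1-\tau)_+$ at a point where $w=1$, and the rest on the bulk, where $|w|^2=1/\tau$. The integral thus tends to $2-\tau$ for $\tau\le1$ and to $1/\tau$ for $\tau\ge1$. Inverting this decreasing function gives the claim. ∎

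## C. Analysis of the iteration

Let $\xi_e=B_e/\varepsilon-1$ on edges, with $B_e\in\{0,1\}$ the mask entry, and let $\xi=0$ on loops. Let $\Xi$ be the operator multiplying each coordinate $e$ by $\xi_e$. With input $A$ and mask $B$, the iteration of Section 4.1 reads
$$R_k=A+H_k,\qquad H_k=\Xi F_{k-1},\qquad F_0=A,\qquad F_k=q_k(R_k)-H_k .$$
Writing $\nu,\psi$ for $\nu_{\sigma^2+t_k},\psi_{\sigma^2+t_k}$, we require $\int q_k\,d\nu=0$ and $\int q_k\psi\,d\nu=1$, and we set
$$t_1=\kappa(1/c+\sigma^2),\qquad t_{k+1}=\kappa\Big(\int q_k^2\,d\nu-t_k\Big).$$

**Proposition 3.** *Fix $k$.*

*(i) The joint normalized traces of $(A,H_k)$ converge in all moments to those of $(a,h)$. Here $a$ has law $\nu_{\sigma^2}$, and $h$ is semicircular of variance $t_k$ and free from $a$.*

*(ii) For $\sigma=0$, the iterate $\tilde R_k$ obtained from the input $W$ satisfies $\|\tilde R_k-R_k-\theta uu^{\mathsf T}\|=o(1)$.*

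Below, $P$ denotes a fixed polynomial in $A,H_1,H_2,\dots$

**Lemma 1.** *The following hold uniformly over deterministic arrays $\xi,\xi'$ that vanish on loops and have entries in $[-1,1/\varepsilon]$.*

*(a) $\|H_k\|\le C_k$ outside an event of exponentially small probability. Moreover $\|P\|=O(1)$, $P_{ij}=O(n^{-1/2})$ for $i\ne j$, and $P_{ii}-\mathbb EP_{ii}=O(n^{-1/2})$.*

*(b) $\|P(\xi)-P(\xi')\|_F=O(n^{-1/2}\|\xi-\xi'\|_2)$.*

*In addition:*

*(c) For the random array $\xi$, $P_{ii}=\mathbb E\frac1n\operatorname{tr}P+o(1)$.*

*Proof.* (a) Consider the set where $\|Z_0\|/\sqrt n$, $\|Y\|$ and $\|H_1\|,\dots,\|H_k\|$ obey their constant bounds. By induction, its complement is exponentially unlikely. On this set, $H_{k+1}$ is a $Cn^{-1/2}$-Lipschitz function, in Frobenius norm, of the underlying standard Gaussian variables.

Changing signs of columns of $Z_0$, and conjugating $Y$ accordingly, preserves the set and conjugates every iterate by a diagonal sign matrix. As $H_{k+1}$ has zero diagonal, $b^{\mathsf T}H_{k+1}b$ has mean zero on the set for every unit vector $b$. Gaussian concentration, applied to a Lipschitz extension, gives sub-Gaussian tails at scale $n^{-1/2}$. A net then bounds $\|H_{k+1}\|$.

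The same argument applies to the entries of $P$. Exceptional events do not affect moments, since all quantities are polynomials of fixed degree with polynomially bounded coefficients.

(b) Write $H_{k+1}-H'_{k+1}=(\Xi-\Xi')F'_k+\Xi(F_k-F_k')$. Bound the first term by (a) and Minkowski's inequality, and the second by induction.

(c) By (b), $\bar P_i(\xi)=\mathbb E[P_{ii}\mid\xi]$ defines a $Cn^{-1/2}$-Lipschitz map into $\mathbb R^n$. Couple each $\xi_e$ with a Lipschitz function $\xi'_e$ of a Gaussian variable, independently over $e$, so that $\mathbb E(\xi_e-\xi'_e)^2\le\delta$. Permutation symmetry gives $\mathbb E(\bar P_i(\xi)-\bar P_i(\xi'))^2\le C\delta$. The Poincaré inequality gives $\operatorname{Var}\bar P_i(\xi')\le C_\delta/n$. Let $n\to\infty$, then $\delta\to0$. ∎

Call an operator *elementary* if it has the form $\mathcal D:M\mapsto\operatorname{Sym}\sum_aP_aMP_a'$, a finite sum with bounded deterministic coefficients, where $\operatorname{Sym}$ takes the symmetric part. Its *mean* is
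$$\bar{\mathcal D}=\sum_a\mathbb E\big[\tfrac1n\operatorname{tr}P_a\big]\,\mathbb E\big[\tfrac1n\operatorname{tr}P_a'\big],$$
and it is *centered* if $\bar{\mathcal D}\to0$. By Lemma 1, for every edge $f$,
$$\max_e|\mathcal D_{ef}-\bar{\mathcal D}\delta_{ef}|=o(1).\tag4$$

A superscript $(f)$ indicates that $\xi_f$ is set to zero throughout. Such quantities are independent of $\xi_f$. For a product $\mathcal W$ of elementary operators and copies of $\Xi$, telescoping and Lemma 1(b) give
$$\mathcal W-\mathcal W^{(f)}=\mathcal E+\xi_f\sum_{\mathcal W=\mathcal W'\Xi\mathcal W''}\mathcal W'\,\mathbf f\mathbf f^{\mathsf T}\,\mathcal W''^{(f)},\qquad\|\mathcal E\|=O(n^{-1/2}).\tag5$$

**Lemma 2.** *If $\mathcal W=\mathcal D_1\Xi\mathcal D_2\cdots\Xi\mathcal D_m$ with every $\mathcal D_j$ centered, then $\mathcal W_{ee}=o(1)$ for every edge $e$.*

*Proof.* The case $m=1$ is (4). For $m\ge2$, let $\Lambda$ be diagonal, with entries $\mathcal W_{ee}$ on edges and $0$ on loops. Symmetry and cyclicity of the trace give
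$$\mathbb E\mathcal W_{ee}^2=\tfrac1N\mathbb E\operatorname{tr}(\Lambda\mathcal W)=\mathbb E\big[\xi_f(\mathcal V-\mathcal V^{(f)})_{ff}\big],\qquad\mathcal V=\mathcal D_2\Xi\cdots\mathcal D_m\Lambda\mathcal D_1 .$$
Telescope the difference.

- Changing a $\mathcal D_j$ costs $O(n^{-1/2})$.
- Changing a $\Xi$ produces a factor $(\mathcal D_2\Xi\cdots\mathcal D_j)_{ff}$, which is $o(1)$ by induction.
- By (5), $\Lambda-\Lambda^{(f)}$ is a term of norm $O(n^{-1/2})$ plus a diagonal term of trace norm $O(1)$. The latter contributes $O(1)\max_e|(\mathcal D_1^{(f)})_{ef}|$, which is $o(1)$ by (4). ∎

**Proof of Proposition 3(i).** We argue by induction on $k$. From now on, let $\mathcal D_l$ be the derivative of $M\mapsto q_l(M)-M$ at $R_l$. For $l<k$, its mean tends to $\int q_l\psi\,d\nu-1=0$ by (F2), so it is centered. Taylor expansion and Lemma 1 give, up to $O(1/n)$ in Frobenius norm,
$$H_k-H_k^{(e)}=\xi_e\sum_{l=1}^k(F^{(e)}_{l-1})_e\ \Xi\mathcal D_{k-1}\cdots\Xi\mathcal D_l\,\mathbf e,$$
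where the product is empty for $l=k$.

Let $P$ be a symmetrized polynomial in $(A,H_k)$, let $\mathcal P$ be its derivative in $H_k$, and put $F=F_{k-1}$. Split $\mathcal P$ into its mean and a centered part. Lemma 2 then yields
$$F_e=F_e^{(e)}+o(n^{-1/2}),\qquad P_e=P_e^{(e)}+\xi_eF_e^{(e)}\bar{\mathcal P}+o(n^{-1/2}).$$
Since $\xi_e$ has mean $0$ and variance $\kappa$,
$$\mathbb E\tfrac1n\operatorname{tr}(H_kP)=\frac1n\sum_{\text{edges}}\mathbb E[\xi_eF_eP_e]=\bar{\mathcal P}\,\frac\kappa n\sum_{\text{edges}}\mathbb EF_e^2+o(1).$$
By Lemma 1(c), $\frac1n\sum\mathbb EF_e^2$ tends to the variance of the limiting spectral law of $F$.

For $h$ semicircular of variance $t$ and free from $a$, the limiting trace $\varphi$ satisfies
$$\varphi\big((q(a+h)-h)^2\big)=t-2t\int q\psi\,d\nu+\int q^2d\nu,\tag6$$
with $\nu,\psi$ taken at $\sigma^2+t$. Hence $\mathbb E\frac1n\operatorname{tr}(H_kP)=t_k\bar{\mathcal P}+o(1)$. These are the Schwinger–Dyson equations of a free semicircular element of variance $t_k$. They determine all mixed moments recursively, and Lemma 1(c) gives concentration. ∎

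**Proof of Proposition 3(ii).** Put $\Delta_k=\tilde R_k-R_k-\theta uu^{\mathsf T}$ and $U=uu^{\mathsf T}-I/n$. We show inductively that $\|\Delta_k\|=o(1)$ and that $\Delta_k=\Xi\mathcal M_kU$ up to $o(1)$ in Frobenius norm. Here
$$\mathcal M_1=\theta I,\qquad\mathcal M_{k+1}=\mathcal C_k+\mathcal D_k\Xi\mathcal M_k,$$
with $\mathcal C_k$ elementary and independent of $u$.

For the representation, expand $q_k(R_k+\theta uu^{\mathsf T}+\Delta_k)$ in monomials. Those containing $\Delta_k$ together with a second $\Delta_k$, or with $uu^{\mathsf T}$, are $o(1)$ in Frobenius norm. In those perturbed only by $uu^{\mathsf T}$, replace each $u^{\mathsf T}R_k^ju$ by its limit. This defines $\mathcal C_k$, and $\|uu^{\mathsf T}-U\|_F=n^{-1/2}$.

It remains to show that $J=\Xi\mathcal M_kU$ has norm $o(1)$. By the Hanson–Wright inequality, for an operator $\mathcal N$ independent of $u$, each entry of $\mathcal NU$ is $O(\|\mathcal N\|/n)$. So $(\mathcal M_kU)_e=O(1/n)$, the columns of $J$ have norm $O(n^{-1/2})$, and $(J^3)_e=O(1/n)$. Now
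$$\mathbb E\operatorname{tr}J^4=\sum_e\mathbb E\big[\xi_e(\mathcal M_kU)_e(J^3)_e\big].$$
Set $\xi_e$ to zero in the last two factors. By (5) and Lemma 2, $(\mathcal M_kU)_e$ changes by $o(1/n)$. By (5), the columns of $J-J^{(e)}$ have norm $O(1/n)$, so $(J^3)_e$ changes by $O(n^{-3/2})$. The modified summand has mean zero. Hence $\mathbb E\operatorname{tr}J^4=N\cdot o(n^{-2})\to0$. ∎

**Choice of the $q_k$.** For $\sigma>0$, let $t_\star^\sigma(\varepsilon)$ solve $1-t\Phi(\sigma^2+t)=\varepsilon$, and let $t_\star^0=t_\star$. By Proposition 1, this solution exists, is unique and is continuous in $\varepsilon$. As $\Phi$ decreases, $t_\star^\sigma\ge t_\star$.

Taking $q_k$ close to $\psi/\Phi$ in $L^2(\nu)$ makes $t_{k+1}$ close to $\Theta(t_k)$, where
$$\Theta(t)=\kappa\big(1/\Phi(\sigma^2+t)-t\big).$$
The map $\Theta$ is continuous, nondecreasing and smaller than $t_1$. Moreover, $\Theta(t)<t$ exactly when $t>t^\sigma_\star$. Its iterates from $t_1$ therefore decrease to $t_\star^\sigma$, so $t_k$ can be made arbitrarily close to $t^\sigma_\star$.

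By (6) and polynomial approximation,
$$\tfrac1n\mathbb E\|A-R_k+t_k\psi(R_k)\|_F^2\to t_k-t_k^2\Phi(\sigma^2+t_k).\tag7$$
The right side tends to $\varepsilon t_\star^\sigma$ as $t_k\to t_\star^\sigma$.

## D. The iteration completes the noise optimally

**Proposition 4.** *Let $\varepsilon<\varepsilon_c$ and $\hat W_0=\mathbb E[W_0\mid W_0\odot B,B]$. Then $\frac1n\mathbb E\|W_0-\hat W_0\|_F^2\to\varepsilon t_\star$.*

The proof is an entropy balance, in the spirit of the area theorem (Méasson et al., 2008). The law of $W_0$ may be singular, so we first show that the exact observed entries carry no more entropy deficit than slightly noisy ones.

Order the edges uniformly at random, and let $\Omega_j$ consist of the loops and the first $j$ edges. Fix $s\in(\varepsilon,\varepsilon_c)$ and put $\Omega=\Omega_{\lceil sN\rceil}$. Let $\mathbf w=\sqrt{n/2}\,W_0$, let $D$ be the Jacobian of $Z_0\mapsto\mathbf w_\Omega$, and let $\Gamma=DD^{\mathsf T}$.

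**Lemma 3.** *$\limsup_n\mathbb P(\operatorname{tr}\Gamma^{-2}>LN)\le C/L$, where the trace is infinite if $\Gamma$ is singular.*

*Proof.* Choose $c'<\min(c,1)$ with $s<2c'-c'^2$. Let $Q$ project onto the kernel of the first $\lfloor c'n\rfloor$ rows of $Z_0$. With probability tending to one,
$$W_0\succeq C^{-1}(I-Q),\qquad\max_{i,j}|Q_{ij}-(1-c')\delta_{ij}|\le n^{-0.49}.$$
Fix such a $Z_0$, and let $\mathcal P$ be the orthogonal projector $M\mapsto M-QMQ$. For $M$ supported on $\Omega$,
$$\langle M,\Gamma M\rangle=\tfrac{2n}p\operatorname{tr}(MW_0M)\ge C^{-1}\langle M,\mathcal PM\rangle .$$
It thus suffices to bound $\operatorname{tr}\mathcal P_{\Omega\Omega}^{-2}$.

*The pivots stay bounded below.* The Schur complement of $\mathcal P_{\Omega_j\Omega_j}$ in $\mathcal P$ is an orthogonal projector on the $m=N-j$ remaining edges. Write it as $\pi_jI+\mathcal E$ with $\operatorname{tr}\mathcal E=0$, and put $V_j=\sum_{a,b}\mathcal E_{ab}^{10}$.

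The loop block of $\mathcal P$ is $I-Q\odot Q\succeq\frac{c'}2I$. For an edge $e$, the loop coordinates of $\mathcal P\mathbf e$ have squared norm at most $Cn^{-0.96}$. So the initial entries of $\mathcal E$ are at most $Cn^{-0.49}$, whence $V_0\to0$ and $\pi_0\to2c'-c'^2$.

The rank drops by one at each step. Hence $\pi_j=(N\pi_0-j)/(N-j)\ge2\delta$ for $j\le\lceil sN\rceil$ and some constant $\delta>0$. Stop the process when $V_j>\delta^{10}$. Before that time, every pivot is at least $\delta$.

Adding a uniform edge $f$ replaces $\mathcal E$ by a submatrix of $\mathcal E+d$, where, with $\pi=\pi_j$,
$$d=-\frac{\mathcal E_{\cdot f}\mathcal E_{f\cdot}}{\pi+\mathcal E_{ff}}+\frac{1-\pi}{m-1}I .$$
Since $\mathcal E^2=\pi(1-\pi)I+(1-2\pi)\mathcal E$,
$$\mathbb E_fd=\frac1m\Big(\frac{2\pi-1}\pi\mathcal E+\mathcal E\Lambda\mathcal E\Big)+\frac{1-\pi}{m(m-1)}I,\qquad\Lambda=\operatorname{diag}\Big(\frac1\pi-\frac1{\pi+\mathcal E_{ff}}\Big).$$
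The entrywise $\ell^{10}$ norm of $\mathcal E\Lambda\mathcal E$ is at most its Schatten $10$-norm, hence at most $CV_j^{1/10}$. By Hölder's and Young's inequalities,
$$\sum_{a,b}\mathcal E_{ab}^9\,\mathbb E_fd_{ab}\le\frac Cm(V_j+m^{-1}),$$
$$\sum_{a,b}\mathbb E_f\big[\mathcal E_{ab}^8d_{ab}^2+d_{ab}^{10}\big]\le\frac Cm\Big(\sum_{a,b,f}(\mathcal E_{ab}^{10}+\mathcal E_{af}^{10})\mathcal E_{fb}^2+V_j+m^{-1}\Big).$$
The rows of $\mathcal E$ have norm at most one, so the triple sum is at most $2V_j$. Therefore $\mathbb E_fV_{j+1}\le(1+C/N)V_j+C/N^2$. By iteration and Markov's inequality, the process is stopped with probability tending to zero.

*The inverse stays bounded.* Let $T_j=\mathcal P_{\Omega_j\Omega_j}$ and $b=\mathcal P_{\Omega_jf}$. Since $b^{\mathsf T}T_j^{-1}b\le1$, Cauchy–Schwarz gives $(b^{\mathsf T}T_j^{-2}b)^2\le b^{\mathsf T}T_j^{-3}b$. Before stopping, block inversion then yields
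$$\operatorname{tr}T_{j+1}^{-2}\le\operatorname{tr}T_j^{-2}+C(1+b^{\mathsf T}T_j^{-3}b).$$
Moreover $\sum_fbb^{\mathsf T}=T_j-T_j^2\preceq T_j$. Thus $\mathbb E_f\operatorname{tr}T_{j+1}^{-2}\le(1+C/N)\operatorname{tr}T_j^{-2}+C$. The stopped trace has expectation at most $CN$, and Markov's inequality concludes. ∎

Let $\chi=\chi_0(\operatorname{tr}\Gamma^{-2}/(LN))$, where $\chi_0$ is smooth, takes values in $[0,1]$, equals $1$ on $[0,1]$ and vanishes beyond $2$. Using auxiliary randomness, let $\mathcal G$ be an event of conditional probability $\chi^2$ given $Z_0$ and the ordering. For large $L$, Lemma 3 gives $\liminf\mathbb P(\mathcal G)\ge1-C/L>0$.

**Lemma 4.** *Conditionally on $\mathcal G$ and the ordering, $\mathbf w_\Omega$ has total Fisher information at most $C_LN$ on average.*

*Proof.* We use Malliavin's integration by parts (Nualart, 2006). The Gaussian divergence $\delta(V)=\langle Z_0,V\rangle-\operatorname{div}V$ satisfies $\mathbb E\delta(V)^2\le\mathbb E\|V\|^2+\mathbb E\|\nabla V\|_F^2$. Let $V_e$ be the columns of $D^+=D^{\mathsf T}\Gamma^{-1}$. For a test function $g$,
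$$\mathbb E[\chi^2\,\partial_eg(\mathbf w_\Omega)]=\mathbb E\big[g(\mathbf w_\Omega)\,\chi\,\big(\delta(\chi V_e)-\langle\nabla\chi,V_e\rangle\big)\big].$$
So $\mathbb P(\mathcal G)$ times the average Fisher information is at most
$$C\,\mathbb E\Big[(\chi^2+\|\nabla\chi\|^2)\operatorname{tr}\Gamma^{-1}+\chi^2\sum_a\|\partial_aD^+\|_F^2\Big],$$
where $a$ runs over the entries of $Z_0$.

The matrix $D=\sum_a(Z_0)_aD_a$ is linear in $Z_0$, and $\|D\|\le Cn^{-1/2}\|Z_0\|$. On the support of $\chi$ we have $\operatorname{tr}\Gamma^{-2}\le2LN$. Hence $\operatorname{tr}\Gamma^{-1}\le C_LN$ and
$$\|\nabla\chi\|\le C_LN^{-1}n^{-1/2}\operatorname{tr}\Gamma^{-5/2}\le C_LN^{1/4}n^{-1/2}\le C_L .$$
Next,
$$\partial_aD^+=-D^+D_aD^++(I-D^+D)D_a^{\mathsf T}\Gamma^{-1}.$$
Both $\sum_aD_aD_a^{\mathsf T}=\mathbb EDD^{\mathsf T}$ and $\sum_aD_a^{\mathsf T}D_a=\mathbb ED^{\mathsf T}D$ have bounded norm. Also $\|D^+D_aD^+\|_F^2=\langle\Gamma^{-1}D_a,D_aD^+D^{+\mathsf T}\rangle$. Cauchy–Schwarz therefore gives $\sum_a\|\partial_aD^+\|_F^2\le C\operatorname{tr}\Gamma^{-2}\le C_LN$. ∎

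**Proof of Proposition 4.** All entropies and predictions are conditional on the ordering. Let $\mathbf a=\sqrt{n/2}\,A$, which is $\mathbf w$ plus $\sigma$ times a standard Gaussian vector.

Let $v_n^\sigma(r)$ be the least mean square error in predicting the next edge coordinate of $\mathbf a$ from those in $\Omega_{\lfloor rN\rfloor}$. It is bounded, and nonincreasing in $r$ by exchangeability. Applying (7) at rates increasing to $r$ gives
$$\limsup_nv_n^\sigma(r)\le\tau_\sigma(r):=\frac{r\,t_\star^\sigma(r)}{1-r}.\tag8$$

*Lower bound on the entropy.* Let $\sigma>0$. We have $\int_0^1\log\frac r{1-r}dr=0$, and $2\Sigma(t)-\log t\to-\frac12$ as $t\to\infty$. The layer-cake formula therefore gives
$$\int_0^1\log\tau_\sigma=\int_0^1\log t_\star^\sigma=\int_0^\infty\Big(\frac{\mathbf 1_{t>1}}t-\Phi(\sigma^2+t)\Big)dt=2\Sigma(\sigma^2)+\frac12 .$$
By (F3), this is $\lim\mathsf h(\mathbf a)$. Bound the entropy of each coordinate outside $\Omega$, given its predecessors, by that of a Gaussian variable. The chain rule, (8) and Fatou's lemma give
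$$\liminf_n\mathsf h(\mathbf a_\Omega)\ge\int_0^s\log\tau_\sigma\ge\int_0^s\log\tau_0 .\tag9$$

*Upper bound on the entropy.* Put $g=\mathbb P(\mathcal G)$. De Bruijn's identity, the decrease of Fisher information under added noise, and Lemma 4 give
$$\mathsf h(\mathbf a_\Omega\mid\mathcal G)\le\mathsf h(\mathbf w_\Omega\mid\mathcal G)+C_L\sigma^2 .$$
Conditioning on an event multiplies mean square errors by at most the inverse of its probability. Revealing whether $\mathcal G$ occurs costs at most $\log 2$ in entropy. Hence, for $\sigma\le1$,
$$\mathsf h(\mathbf a_\Omega)\le g\int_0^s\log\frac{v_n^0}g+C_L\sigma^2+(1-g)\log\frac C{1-g}+o(1).$$

*Conclusion.* Compare with (9), and let $n\to\infty$, then $\sigma\to0$, then $L\to\infty$. We obtain $\liminf\int_0^s\log v_n^0\ge\int_0^s\log\tau_0$. With (8), this forces $\log v_n^0\to\log\tau_0$ in $L^1(0,s)$.

As $v_n^0$ is monotone and $\tau_0$ is continuous, the convergence is locally uniform. The error under the Bernoulli mask therefore tends to $(1-\varepsilon)\tau_0(\varepsilon)=\varepsilon t_\star$. ∎

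## E. Proof of Theorem 1

Here $x\sim\mathcal N(0,(1+\ell)I_n)$.

**Lemma 5 (Rotation identity).** *Let $a,b$ be vectors of bounded norm that depend measurably on $W$, $B$ and independent randomness. Then*
$$\mathbb E\big[\langle u,b\rangle\,\langle a,(I-\beta W_0)u\rangle\big]=O(1/n).$$

*Proof.* Let $z$ be a row of $Z_0$. The rotation
$$(x,z)\mapsto(x\cos\vartheta+z\sin\vartheta,\ z\cos\vartheta-x\sin\vartheta)$$
preserves Lebesgue measure. It also preserves $W$, hence $a$ and $b$. At $\vartheta=0$, the logarithm of the joint density has derivative $\beta\langle x,z\rangle$.

Change variables in $\mathbb E[\langle z,a\rangle\langle x,b\rangle]$ and differentiate at $\vartheta=0$. No derivative falls on $a$ or $b$, and we obtain
$$\mathbb E\big[\langle z,a\rangle\langle z,b\rangle-\langle x,a\rangle\langle x,b\rangle+\beta\langle x,z\rangle\langle z,a\rangle\langle x,b\rangle\big]=0 .$$
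Sum over the $p-1$ rows and divide by $pn(1+\ell)$. The first term contributes $O(1/n)$, and the other two give the claim. ∎

**Lemma 6.** *For $t\ge0$, let $T_t$ act on $L^2(\nu_t)$ by $(T_tg)(\lambda)=\lambda g(\lambda)+\theta\int g\,d\nu_t$. Put*
$$d_t(\phi)=\|1-\phi(T_t)(1-\beta\eta_t)\|_{L^2(\nu_t)} .$$
*Then $\inf_\phi d_t(\phi)^2\le\alpha(t)_+$, the infimum being over bounded continuous $\phi$.*

*Proof.* The constant function $1$ is cyclic for $T_t$. Let $\mathfrak m$ be its spectral measure, and write $1-\beta\eta_t=k(T_t)1$ with $k\in L^2(\mathfrak m)$. Then
$$\inf_\phi d_t(\phi)^2=\inf_\phi\int(1-\phi k)^2d\mathfrak m=\mathfrak m(\{k=0\}).$$
With $G=G_t(z)$, we have $(z-T_t)^{-1}1=(z-\lambda)^{-1}/(1-\theta G)$. Using (3) and $c(1-\beta)=1/\theta$,
$$\int\frac{d\mathfrak m}{z-\lambda}=\frac G{1-\theta G},\qquad\int\frac{k\,d\mathfrak m}{z-\lambda}=\frac{G-\beta cG/(c-G)}{1-\theta G}=\frac G{\theta(c-G)} .$$

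The function $G$ extends continuously to $\mathbb R$ as a map into the Riemann sphere. By (2), it can equal $1/\theta$ only at $\rho=\mathcal Z_t(1/\theta)$. Away from $\rho$, the measure $\mathfrak m$ therefore has a density, which is positive only where $G$ is finite and nonreal.

At such points the second transform is nonreal too. So $k\ne0$ holds $\mathfrak m$-almost everywhere outside $\{\rho\}$. Finally, $\mathfrak m(\{\rho\})=0$ unless $G(\rho)=1/\theta$, in which case
$$\mathfrak m(\{\rho\})=\lim_{z\to\rho}\frac{(z-\rho)G}{1-\theta G}=-\frac{\mathcal Z_t'(1/\theta)}{\theta^2}=\alpha(t).\qquad∎$$

We now prove the theorem. Suppose first that $t_\star>0$, and fix a bounded continuous $\phi$. Run the iteration with the whole mask $B$ until $t=t_k$ is close to $t_\star$. Let $R$ and $\tilde R$ be the outputs for the inputs $W_0$ and $W$. Only $\tilde R$ is observable.

Apply Lemma 5 with $b=\hat v$ and $a=\phi(\tilde R)\hat v$. These vectors depend only on $(W_0\odot B,B,u)$ and independent randomness, and $u$ is independent of $(W_0,B)$. We may thus replace $W_0$ by $\hat W_0$ in the identity. With $m_n=\mathbb E\langle u,\hat v\rangle^2$, this gives
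$$m_n=\mathbb E\Big[\langle u,\hat v\rangle\,\big\langle\hat v,\ u-\phi(\tilde R)(I-\beta\hat W_0)u\big\rangle\Big]+o(1).\tag{10}$$

The same independence converts a Frobenius bound into a bound along $u$. By Pythagoras' theorem, (7) and Proposition 4,
$$\mathbb E\|(\hat W_0-\eta_t(R))u\|^2=\tfrac1n\mathbb E\|\hat W_0-\eta_t(R)\|_F^2\to\delta_t^2:=t-t^2\Phi(t)-\varepsilon t_\star .$$

By Proposition 3, $\tilde R=R+\theta uu^{\mathsf T}+o(1)$ in operator norm, and $u^{\mathsf T}R^ju\to\int\lambda^jd\nu_t$ for each $j$. Consequently,
$$\mathbb E\|u-\phi(\tilde R)(I-\beta\eta_t(R))u\|^2\to d_t(\phi)^2 .$$
Indeed, this follows by expansion when $\phi$ and $\eta_t$ are replaced by polynomials, and in general by uniform approximation and Lemma 1(a).

Cauchy–Schwarz in (10) now yields
$$\limsup_n\sqrt{m_n}\le d_t(\phi)+\|\phi\|_\infty\delta_t .$$
Let $t\to t_\star$. Then $\delta_t\to0$ by (1), and $d_t(\phi)\to d_{t_\star}(\phi)$ by (F1). Optimizing over $\phi$ with Lemma 6 gives $\limsup m_n\le\alpha(t_\star)_+$.

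If $t_\star=0$, reveal all of $W$. The same argument applies with $t=0$, $\hat W_0=R=W_0$ and $\tilde R=W$.

Finally, Gaussian regression gives $y/\sqrt n=\sqrt\beta\,u+\sqrt{1-\beta}\,u'$, where $u'\sim\mathcal N(0,I_n/n)$ is independent of $(u,\hat v)$. As $\|y\|^2/n\to1$, we get $\mathbb E\langle v,\hat v\rangle^2=\beta m_n+o(1)$. ∎

## F. Proof of Theorem 2

All limits in this section are in probability. We may assume $\alpha(t_\star)>0$. By continuity of $t_\star$ in $\varepsilon$, choose the rate of $B_0$ and the iteration so that $t=t_k$ satisfies $\alpha(t)>0$ and $\zeta(t)>\zeta(t_\star)-\delta/2$. Let $R$ and $\tilde R$ be the outputs for the inputs $W_0$ and $W$.

**Step 1: the informative eigenvector.** We adapt the computation of Benaych-Georges and Nadakuditi (2011). The function $-g^2\mathcal Z_t'(g)$ decreases on $(0,c)$ and equals $\alpha(t)>0$ at $1/\theta$. Hence $\mathcal Z_t$ is decreasing on $(0,1/\theta]$, the point $\rho=\mathcal Z_t(1/\theta)$ lies to the right of the support of $\nu_t$, and $G_t(\rho)=1/\theta$.

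Fix $\rho'$ strictly between that support and $\rho$. Let $E$ be the spectral projector of $R$ on $(-\infty,\rho']$. Then $I-E$ has rank $o(n)$ and is independent of $u$, so $\|u-Eu\|\to0$. Let $\hat u$ be the unit vector along $(\rho-R)^{-1}Eu$. Concentration of quadratic forms gives
$$\|(\tilde R-\rho)\hat u\|\to0,\qquad\langle v,\hat u\rangle^2\to\beta\,\frac{G_t(\rho)^2}{-G_t'(\rho)}=\zeta(t).$$

Take a continuous $\phi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,\rho']$ and equals $1$ near $\rho$. Then $\Pi=\phi(\tilde R)$ has rank $o(n)$.

Up to $o(1)$ in norm, $\tilde R$ equals $R+\theta Euu^{\mathsf T}E$. This matrix commutes with $E$ and, by interlacing, has at most one eigenvalue above $\rho'$ on the range of $E$. Therefore $\|\Pi E-\hat u\hat u^{\mathsf T}\|\to0$.

**Step 2: isolating $\hat u$.** Since $\alpha(0)>0$ and $W_0$ has no outlier, $W$ has exactly one outlier, near $\rho_0=\mathcal Z_0(1/\theta)$. Its unit eigenvector $w$ is asymptotically along $(\rho_0-W_0)^{-1}u$. In particular, $\|w-Ew\|\to0$.

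Moreover, $|\langle\hat u,w\rangle|$ stays bounded away from zero, because
$$\tfrac1n\operatorname{tr}\big[(\rho-R)^{-1}E(\rho_0-W_0)^{-1}\big]\ge\frac1{\rho_0\theta}-o(1).$$
Given $\delta'>0$, choose a polynomial $P(\lambda)=\sum_{j\le m}a_j\lambda^j$ within $\delta'$ of $0$ near the bulk of $W$, and within $\delta'$ of $1$ near $\rho_0$. Then
$$\big\|\Pi P(W)\Pi-\langle\hat u,w\rangle^2\hat u\hat u^{\mathsf T}\big\|\le\delta'+o(1).\tag{11}$$

**Step 3: estimating $\Pi P(W)\Pi$.** Give $B_1,\dots,B_m$ a common positive rate, chosen so that the union of all the masks has rate $\varepsilon$. Then $\mathcal U_{B_j}(0)=W+\Xi_jW$, which has bounded norm by Lemma 1 and Proposition 3(ii).

By telescoping, it suffices to show that $\|L(\Xi_jW)L'\|\to0$ whenever $L,L'$ have bounded norm and rank at most $r=o(n)$, and are independent of $B_j$ given $X$. Proposition 3(ii) with $k=1$ lets us replace $W$ by $W_0$. Split the off-diagonal entries of $W_0$ at the level $\Lambda/\sqrt n$.

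For the small entries, Hoeffding's inequality and nets of two $r$-dimensional spheres give the bound $C\Lambda\sqrt{(r+\log n)/n}\to0$.

For the large entries we use the following bound of Bandeira and van Handel (2016). If $M$ is symmetric with independent, centered and bounded entries, then with probability tending to one,
$$\|M\|\le C\max_i\Big(\sum_l\mathbb EM_{il}^2\Big)^{1/2}+C\sqrt{\log n}\,\max_{i,l}\|M_{il}\|_\infty .$$
Given column $i$ of $Z_0$, the entries $(W_0)_{il}$, $l\ne i$, are independent Gaussian variables. So, with probability tending to one, they are all at most $n^{-1/3}$ in absolute value, and $\max_i\sum_{l\ne i}(W_0)_{il}^4\le C/n$. The large entries of each row thus have squared norm at most $C/\Lambda^2$, and they contribute at most $C/\Lambda+o(1)$. Let $\Lambda\to\infty$.

The matrix formed in the extraction step of Section 4.1 is therefore $\Pi P(W)\Pi+o(1)$. By (11), for $\delta'$ small enough, its top singular vector $\hat v$ satisfies $\langle v,\hat v\rangle^2\ge\zeta(t)-\delta/2\ge\zeta(t_\star)-\delta$ with probability tending to one. ∎
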